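# Estimating the Value Gap of a Mixed Integer Program: A Nearly Linear Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Blair and Jeroslow showed that the difference in value between a rational mixed-integer program and its linear relaxation has a finite supremum $\delta$ over the feasible right-hand sides. We prove that, for every fixed $\epsilon>0$, it is $\Pi_2^p$-hard to estimate $\delta$ within the factor $r^{1-\epsilon}$, where $r$ is the number of integer variables. This holds for pure programs with one equation, positive coefficients written in binary, and zero-one costs. For a fixed number $m$ of equations the exponent is best possible unless the polynomial hierarchy collapses, since polynomially many evaluations of the value function give $\delta$ within the factor $r+m$. For pure programs we also characterize subadditivity of the gap function. When $m$ is part of the input, deciding this property and deciding whether $\delta=0$ are both $\Pi_2^p$-complete.

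Key words:

1) Integer programming
2) Value function
3) Integrality gap
4) Subadditivity
5) Hardness of approximation

---

This paper concerns the value $G(b)$ of the program

$$
\text{(MIP)}\qquad
\begin{array}{rl}
\min & cx+dy\\
\text{subject to} & Ax+By=b\\
& x,y\ge 0,\quad x \text{ integer}
\end{array}
$$

with $m$ equations, $r$ integer variables and $s$ continuous variables. Let $L(b)$ be the value of its linear relaxation (LP), and let $S$ be the set of rational right-hand sides (r.h.s.) for which (MIP) is consistent. Put

$$
GP(b)=G(b)-L(b),\qquad \delta=\sup\{GP(b)\mid b\in S\}. \tag{1}
$$

Blair and Jeroslow proved that $\delta$ is finite [3, Corollary 1.3]. This constant also controls their other constructions. Any penalty above $\delta$ makes their quadratic dual exact at an optimal linear multiplier, their subadditive dual functions can be truncated at $\delta$, and $\delta$ enters their bound on the number of value iterations [3, Theorems 1.5, 2.4, 2.8]. We ask how closely $\delta$ can be estimated by someone who is able to solve individual integer programs. To *estimate $\delta$ within the factor $\phi$* is to find $\delta_0$ with $\delta_0\le\delta\le\phi\,\delta_0$.

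Explicit bounds on $\delta$ are given in [4] and, for one equation, in [2]. For pure programs with a fixed number of variables, the gap can be computed in polynomial time [7], [11]. With the number of variables unrestricted, NP-hardness results appear in [1], [5]. Aliev's reduction [1] and Matsubara's theorem on the Frobenius number [12] (see also [15]) show that exact computation of the gap of a group problem is hard for the second level of the polynomial hierarchy.

The closest earlier work on approximation that we know is that of Guruswami, Micciancio and Regev [9]. It treats the covering radius of a linear code, which is the gap of a group problem. They prove $\Pi_2^p$-hardness for some constant factor, and show that such hardness cannot extend beyond the factor $2$ unless the hierarchy collapses.

We show that $\delta$ behaves quite differently. With a single equation it is already $\Pi_2^p$-hard to estimate within $r^{1-\epsilon}$ (Theorem 1.4). The same holds for the least uniform quadratic penalty and for the number of value iterations (Corollary 1.5). In the other direction, for fixed $m$ an oracle for $G$ suffices to estimate $\delta$ within $r+m$ (Theorem 1.2).

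It is also shown in [3] that $GP$ is subadditive wherever one dual vector remains optimal, but need not be so on all of $S$. For pure programs we give an exact test for subadditivity on $S$ (Theorem 2.1). When $m$ varies, this property and the property $\delta=0$ are $\Pi_2^p$-complete (Theorem 2.2).

Our standing assumption is

$$
\text{(SA)}\qquad A,B,c,d \text{ are integral and written in binary, and } G(0)=0 .
$$

Both (MIP) and (LP) then have optima for every $b\in S$ [13]. We write $a^{(j)}$ for the columns of $A$, and $\alpha$ for the larger of $1$ and the greatest absolute value of an entry of $A$. Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$.

Our reductions start from the $\Pi_2^p$-complete problem [18] of deciding a sentence

$$
\forall u\in\{0,1\}^{\ell}\ \ \exists w\ \ \psi(u,w), \tag{2}
$$

where $\psi$ is a conjunction of clauses with at most three distinct literals each. We call $u$ *good* if $\psi(u,w)$ holds for some $w$.

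## Section 1: Value Gaps and Their Estimation

We begin with the positive result, which fixes the scale for the lower bound. Write $M=[A\ B]$, $h=(c,d)$ and $z=(x,y)$. A rational $z\ge0$ with $x$ integer is called *optimal* if $hz=G(Mz)$. The following fact is standard (compare [11]).

**Lemma 1.1:** If $z$ is optimal, and $z'=(x',y')$ is rational with $0\le z'\le z$ and $x'$ integer, then $z'$ is optimal.

*Proof:* If $z''$ were a cheaper solution for the r.h.s. $Mz'$, then $z-z'+z''$ would be a cheaper solution for $Mz$.

Q.E.D.

A *circuit* is a nonzero integer vector $g$ with $Mg=0$, relatively prime entries, and minimal support. It has at most $m+1$ nonzero entries. Let $g^+$ be its positive part. For rational $t\ge 0$, let $z(g,t)$ be $tg^+$ with its first $r$ coordinates rounded up. When $hg>0$, put

$$
t_g=\sup\{t\mid z(g,t)\text{ is optimal}\},
$$

and let $\delta_0$ be the largest of the numbers $t_g\,hg$. If no circuit has $hg>0$, put $\delta_0=0$.

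**Theorem 1.2:** Let $\kappa=\min\{r,\ 2m\log(4m\alpha)\}$. Then

$$
\delta_0\le\delta\le(\kappa+m)\,\delta_0. \tag{3}
$$

For fixed $m$, the number $\delta_0$ can be computed in polynomial time with an oracle for $G$.

*Proof:* If $z=z(g,t)$ is optimal, then $z-tg\ge0$ is feasible in (LP) with r.h.s. $Mz$. Hence $GP(Mz)\ge t\,hg$, which gives $\delta_0\le\delta$.

Now let $b\in S$, and choose an optimum $z=(x,y)$ with $x$ lexicographically least. Distinct subsets $I,J$ of the support of $x$ have distinct column sums. Otherwise both vectors $x\pm(\mathbf 1_I-\mathbf 1_J)$ would be feasible with the same $y$, hence optimal, and one of them would precede $x$. If the support has $k$ elements, it follows that $2^k\le(2k\alpha+1)^m$. With $\tau=k/m$,

$$
2^{\tau}\le m\alpha(2\tau+1)\le 4m\alpha\,2^{\tau/2},
$$

so $k\le\kappa$. Keeping $x$ fixed, we may take $y$ basic. Then $z$ has at most $\kappa+m$ nonzero entries.

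Let $z^0$ be a basic optimum of (LP). Its columns are independent, so the kernel of $M$ restricted to the union of the supports of $z$ and $z^0$ has dimension at most $\kappa+m$. The kernel vectors conforming in sign to $z-z^0$ form a cone generated by circuits. By Carathéodory's theorem,

$$
z-z^0=\sum_i t_i\,g^{(i)}
$$

with at most $\kappa+m$ conforming circuits $g^{(i)}$ and rational $t_i>0$. Since $t_i(g^{(i)})^+\le z$ and $x$ is integer, we have $z(g^{(i)},t_i)\le z$. Lemma 1.1 gives $t_i\,hg^{(i)}\le\delta_0$. Summation proves (3).

For fixed $m$ the circuits can be listed in polynomial time, so it remains to compute one $t_g$. We have $t_g\le\delta$, and [4] bounds $\delta$ by a number of polynomial length. Write $g^+=(g',g'')$ according to the two kinds of variables. Then $z(g,t)$ fails to be optimal exactly when there are integer vectors $x,x'\ge0$ and a vector $y'\ge0$ with

$$
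\begin{gathered}
tg'_j\le x_j<tg'_j+1\quad (j\in[r]),\\
Ax'+By'=Ax+tBg'',\qquad cx'+dy'<cx+t\,dg''.
\end{gathered} \tag{4}
$$

For fixed $x,x'$, this is a linear system in $(t,y')\ge0$ with integer constants. Its coefficient matrix does not depend on $x,x'$. If it is consistent, the infimum of $t$ occurs at a vertex of its closure. The denominator of this infimum is therefore at most a subdeterminant bound $Q$ of polynomial length.

A bounded interval contains only finitely many fractions with denominator at most $Q$, so $t_g$ is one of them. By Lemma 1.1 we can locate $t_g$ by bisection, with one evaluation of $G$ per step. Once the error is below $1/(2Q^2)$, continued fractions give $t_g$ exactly.

Q.E.D.

The decomposition into circuits is the method of [4], and the count of subset sums is from [6]. For one equation, Theorem 1.2 gives a factor linear in the smaller of $r$ and $\log\alpha$. We shall show that neither exponent can be lowered.

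We recall two results from the literature.

**(A) List decoding** (Guruswami and Sudan [10]). For each fixed $\eta>0$ there are maps $\varphi:\{0,1\}^\ell\to\{0,1\}^N$, computable in time polynomial in $\ell$, with the following property. Given a word of length $N$, one can list in polynomial time all $u$ for which $\varphi(u)$ agrees with that word in at least $(\tfrac12+\eta)N$ places.

**(B) Dispersers** (Zuckerman [19]). For each $\theta>0$ there is a constant $C_\theta$ with the following property. For each fixed $\sigma_0\in(0,\tfrac12]$ and all large $\nu$, one can construct in time $2^{O(\nu)}$ a list of $2^\nu$ subsets of a ground set of size $2^{\Omega(\nu)}$. Each subset has at most $C_\theta\,\nu/\log(1/\sigma_0)$ elements, and any $2^{\theta\nu}$ or more members of the list cover at least the fraction $\sigma_0$ of the ground set.

We first build a program with many equations. Each column of cost one carries a few bits of a purported codeword. Any $K$ of these columns, taken from different groups, carry enough bits to leave only a short list of possible $u$. They can be exchanged for columns of cost zero by proving that every $u$ on this list is good.

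In the next lemma and theorem, $X,X',X^*,X^0$ denote non-negative integer vectors.

**Lemma 1.3:** Fix $\theta$ with $1/\theta$ a positive integer, and fix a constant $K_0$. From a sentence (2) one can construct in polynomial time:

- integers $K\ge K_0$ and $n=K^{1/\theta}$;
- an integer matrix $R$ with at most $nK$ rows, at most $3nK$ columns, and entries of absolute value at most $n$;
- a zero-one cost vector $c$ with at least two zero entries;
- an integer combination $\pi$ of the rows of $R$ other than the first, all of whose entries lie in $[1,n^3]$.

These data have the following properties.

(i) If (2) is true and $cX\ge K$, there is $X'$ with $RX'=RX$ and $cX'<cX$.

(ii) If (2) is false, there is a zero-one vector $X^*$ with $n$ ones such that $RX=RX^*$ implies $cX=n$. There is also $X^0$ with $cX^0=0$ and $RX^0-RX^*=(1,0,\dots,0)$.

*Proof:* Choose a rational $\sigma_0$ in (B) with $C_\theta/\log(1/\sigma_0)\le\theta$, and put $\sigma=\sigma_0/2$. Take the code $\varphi$ of (A) with $\eta=\sigma/2$, and write

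$$
\operatorname{gr}(u)=\{(i,\varphi(u)_i)\mid i\in[N]\}.
$$

Call a set $W\subseteq[N]\times\{0,1\}$ *safe* if $|W|\ge\sigma N$ and every $u$ with $W\subseteq\operatorname{gr}(u)$ is good.

Safety is an NP property of $(\psi,W)$. To see this, suppose $|W|\ge\sigma N$. If $W$ contains both $(i,0)$ and $(i,1)$ for some $i$, there is nothing more to check. Otherwise $W$ is a partial word. Complete it once with zeros and once with ones. If $W\subseteq\operatorname{gr}(u)$, then $\varphi(u)$ agrees with one of the two completions in at least

$$
|W|+\tfrac12(N-|W|)\ge\tfrac12(1+\sigma)N
$$

places. Thus (A) allows us to list all such $u$, and a witness $w$ for each of them certifies safety.

By the Cook–Levin theorem, we can therefore construct in polynomial time a system

$$
P\xi=f,\qquad \xi\ge0\text{ and integer}, \tag{5}
$$

whose solutions, projected to distinguished coordinates $\xi_{i\beta}$ $(i\in[N],\ \beta\in\{0,1\})$, are exactly the indicator vectors of the safe sets. We arrange all its variables in complementary pairs, and include the equations stating that each pair sums to one. Each clause becomes an equation with two zero-one surplus variables. All entries of $P$ and $f$ then have absolute value at most $3$. Let $V$ bound the numbers of variables and of equations in (5), so that $V\ge2N$.

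Choose a power of two $K\ge\max\{K_0,V+3\}$ so large that (B) applies with $2^\nu=n=K^{1/\theta}$ and has a ground set of size $N'\ge N$. A value of $K$ polynomial in the length of (2) suffices. Number the ground set and reduce it modulo $N$. Each residue has at most $2N'/N$ preimages. We obtain sets $\Gamma_1,\dots,\Gamma_n\subseteq[N]$ with

$$
|\Gamma_j|\le\log K,\qquad \Big|\bigcup_{j\in J}\Gamma_j\Big|\ge\sigma N\quad\text{whenever }|J|\ge K. \tag{6}
$$

For each $j\in[n]$ and each function $\omega:\Gamma_j\to\{0,1\}$, introduce a variable $x_{j\omega}$ of cost one. All other variables have cost zero. They are $p_j,t_j,v_j$ and a copy $\xi^j$ of $\xi$ for each $j$, a variable $v_{i\beta}$ for each pair $(i,\beta)$, and one variable $q$. The rows of $R$ are the linear forms

$$
q \tag{7a}
$$

$$
\sum_{j,\omega}x_{j\omega}+\sum_j(2p_j+Kt_j)+nq \tag{7b}
$$

$$
\sum_\omega x_{j\omega}+2p_j+t_j+v_j\qquad (j\in[n]) \tag{7c}
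$$

$$
\sum_{j,\omega:\ i\in\Gamma_j,\ \omega(i)=\beta}x_{j\omega}+\sum_j\xi^j_{i\beta}+v_{i\beta}\qquad (i\in[N],\ \beta\in\{0,1\}) \tag{7d}
$$

$$
P\xi^j-t_jf\qquad (j\in[n]). \tag{7e}
$$

There are at most $2+n+2N+nV\le nK$ rows and at most $nK+n(V+3)+2N+1\le3nK$ columns.

To obtain $\pi$, take $V$ times the sum of the rows (7b)–(7d), and add those rows of (7e) which come from complementary pairs. The coefficient of $t_j$ is at least $V(K+1)-V$. Every other variable has a positive coefficient in some added row and a negative coefficient in none. All coefficients are at most $n^3$.

To prove (i), let $cX\ge K$. Suppose first that $\sum_\omega x_{j\omega}\ge2$ for some $j$. Remove two of these units, increase $p_j$ by one, and restore (7d) by increasing the $v_{i\beta}$. This preserves $RX$ and lowers the cost.

Otherwise there are $K$ units $x_{j\omega}$ with distinct indices $j_1,\dots,j_K$. Let $W$ be the union of the graphs of their functions $\omega$. By (6), $|W|\ge\sigma N$. Since every $u$ is good, $W$ is safe.

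Remove these $K$ units, increase $t_{j_1}$ by one, and add to $\xi^{j_1}$ a solution of (5) representing $W$. This preserves (7a), (7b), (7e), and row $j_1$ of (7c). Increase $v_{j_2},\dots,v_{j_K}$ by one to restore the rest of (7c). A row of (7d) indexed in $W$ has lost at least one and gained exactly one, while the other rows of (7d) are unchanged. Increasing the $v_{i\beta}$ therefore restores (7d). The cost has fallen by $K$.

To prove (ii), choose $u^*$ which is not good. Let $X^*$ have $x_{j\omega}=1$ when $\omega$ is the restriction of $\varphi(u^*)$ to $\Gamma_j$, and all other entries zero. At $X^*$, the forms (7a) and (7e) vanish, (7b) equals $n$, and each form (7c) equals one. The forms (7d) vanish outside $\operatorname{gr}(u^*)$.

Suppose $RX=RX^*$. Then $q=0$, and (7c) gives $p_j=0$ and $t_j\le1$. If $t_j=1$, then $\xi^j$ solves (5) and so represents a safe set $W$. By (7d), $W\subseteq\operatorname{gr}(u^*)$. This makes $u^*$ good, a contradiction. Hence every $t_j$ is zero, and (7b) gives $cX=n$.

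Finally, for $X^0$ take $q=1$, all $v_j=1$, each $v_{i\beta}$ equal to the value of (7d) at $X^*$, and all other variables zero.

Q.E.D.

The reason for using $n$ copies of (5) is that a solution of $P\xi=tf$ with $t\ge2$ need not represent any safe set. In case (ii), the rows (7c) prevent a copy from being used twice.

Dispersers and list decoding were applied to approximation in the polynomial hierarchy by Umans [17] and by Mossel and Umans [14]. Our indexing of the columns by local patterns $\omega$ follows the clique reduction used in [19]. The passage to one equation in the next proof is a classical aggregation (see [8]).

**Theorem 1.4:** Fix $0<\epsilon<1$. It is $\Pi_2^p$-hard to estimate $\delta$ within the factor $(r+\log\alpha)^{1-\epsilon}$, even for programs

$$
\text{(KP)}\qquad \min\{cx\mid ax=b,\ x\ge0\text{ and integer}\}
$$

with positive integers $a_j$ and costs $c_j\in\{0,1\}$.

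In detail, from a sentence (2) one can construct in polynomial time such a program and positive integers $K,n$ with

$$
n>(r+\log\alpha)^{1-\epsilon}K, \tag{8}
$$

so that $\delta\le K-1$ if (2) is true, and $\delta\ge n$ if (2) is false.

*Proof:* Apply Lemma 1.3 with $\theta\le\epsilon/3$. Let $R_1,\dots,R_k$ be the rows of $R$, and put

$$
\Theta=4n^5+1,\qquad a=\Theta^k\pi+\sum_{i=1}^k\Theta^{i-1}R_i. \tag{9}
$$

Each entry of the last sum has absolute value at most $n\Theta^k/(\Theta-1)\le\Theta^k/2$. Hence

$$
\tfrac12\Theta^k\pi\le a\le\tfrac32\Theta^k\pi, \tag{10}
$$

and in particular $a>0$. Since $c\ge0$ has a zero entry, $L(b)=0$ for all $b\ge0$. Thus $GP=G$.

Suppose (2) is true. As $a$ is a combination of the rows of $R$, the exchange in Lemma 1.3(i) preserves $aX$. Therefore no optimum of (KP), for any r.h.s., has cost $K$ or more.

Suppose (2) is false. Put $b^*=aX^*$, and let $aX=b^*$. We have $\pi X^*\le n^4$, so (10) gives $\pi X\le3n^4$. Since all entries of $\pi$ are at least one,

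$$
|R_i(X-X^*)|\le n(\pi X+\pi X^*)\le4n^5<\Theta\qquad(i\in[k]).
$$

Reducing $a(X-X^*)=0$ modulo $\Theta,\Theta^2,\dots,\Theta^k$ in turn gives $R_i(X-X^*)=0$ for every $i$. By Lemma 1.3(ii), $cX=n$. Also $aX^0=b^*+1$, because $\pi$ does not involve $R_1$. Consequently

$$
G(b^*)=n,\qquad G(b^*+1)=0. \tag{11}
$$

It remains to verify (8). We have $r\le3nK$, while (9) and (10) give $\log\alpha=O(nK\log n)$. As $\log n=(\log K)/\theta$, a large enough constant $K_0$ ensures

$$
r+\log\alpha<nK^2=n^{1+2\theta}.
$$

Now (8) follows from $n/K=n^{1-\theta}$ and $(1+2\theta)(1-\epsilon)\le1-\theta$.

Q.E.D.

Thus a polynomial-time algorithm which attains the factor $r^{1-\epsilon}$, even with an oracle for arbitrary mixed-integer programs, would collapse the polynomial hierarchy to $\mathrm P^{\mathrm{NP}}$. By Theorem 1.2, $\Pi_2^p$-hardness of the factor $r+m$ for fixed $m$ would cause the same collapse.

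It is instructive to compare the argument of [9]. If a subadditive function $F$ on a finite abelian group is largest at $g^*$, then $F(g)+F(g^*-g)\ge F(g^*)$ for every $g$. At least half of all $g$ therefore reveal the maximum within the factor $2$. The gap functions of Theorem 1.4 are also subadditive, but their domain $S$ is only a semigroup, and $b^*-b$ need not be feasible when $b$ is.

We next turn to two other constants of [3]. Consider (KP) with $c\ge0$ and $c_1=0$, so that zero is an optimal linear multiplier. Let $\rho^*$ be the least $\rho\ge0$ for which the quadratic dual has the correct value at every r.h.s.:

$$
G(b)=\min\{cx+\rho(ax-b)^2\mid x\ge0\text{ and integer}\}\qquad\text{for all }b\in S. \tag{12}
$$

If $c_j>0$ for all $j\ne1$, there is no dual degeneracy. The value iteration of [3, Theorem 2.8], started from $F_0=0$ and rescaled to integer arguments, is then

$$
F_{k+1}(b)=
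\begin{cases}
0,& b\in\{0,a_1,2a_1,\dots\},\\
\min_{j\ne1}\{c_j+F_k(b-a_j)\},&\text{otherwise.}
\end{cases} \tag{13}
$$

Let $k^*$ be the least $k$ with $F_k=G$ on $S$.

**Corollary 1.5:** For each fixed $0<\epsilon<1$, it is $\Pi_2^p$-hard to estimate $\rho^*$ within the factor $r^{1-\epsilon}$. The same holds for $k^*$ and for $\delta$ on programs (KP) with $c_1=0$ and all other costs positive.

*Proof:* Use the program of Theorem 1.4, numbered so that $c_1=0$. We have $\rho^*\le\delta$, since a nonzero residual in (12) has square at least one. If (2) is false, (11) gives $\rho^*\ge n$. This proves the first claim.

For the others, set $c'_1=0$ and $c'_j=a_1c_j+1$ for $j\ne1$. Let $G'$ and $\delta'$ belong to these costs. Among any $a_1$ integers, some nonempty subcollection has sum divisible by $a_1$. Columns forming such a subcollection can be exchanged for copies of the first column without raising the cost. Hence each $b\in S$ has a $c$-optimum with $\sum_{j\ne1}x_j<a_1$, and

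$$
a_1G(b)\le G'(b)<a_1(G(b)+1).
$$

Thus $\delta'\le a_1K$ if (2) is true, and $\delta'\ge a_1n$ otherwise.

Finally, $\min_{j\ne1}c'_j=1$. Put $G'=+\infty$ outside $S$. Induction in (13), with costs $c'$, gives $F_k=\min\{k,G'\}$. Therefore $k^*=\delta'$.

Q.E.D.

## Section 2: Subadditive Gap Functions

In this section $s=0$. We determine when the inequality

$$
GP(b+b')\le GP(b)+GP(b') \tag{14}
$$

holds for all $b,b'\in S$. By [3, Theorem 2.6], it holds when $b$ and $b'$ have a common optimal dual vector. Put

$$
\gamma_j=c_j-L(a^{(j)})\ge0,\qquad a(I)=\sum_{j\in I}a^{(j)}.
$$

**Theorem 2.1:** For a pure integer program satisfying (SA), the following are equivalent.

(i) $GP$ is subadditive on $S$.

(ii) $GP(a(I))\le\sum_{j\in I}\gamma_j$ for every nonempty set $I$ of at most $m+1$ columns.

(iii) For every $b\in S$,

$$
GP(b)=\min\{\gamma x\mid Ax=b,\ x\ge0\text{ and integer}\}. \tag{15}
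$$

*Proof:* Since $GP(a^{(j)})\le\gamma_j$, (i) implies (ii). Adding feasible solutions shows that (iii) implies (i).

Assume (ii). The function $L$ is subadditive, so every optimal $x'$ satisfies

$$
\gamma x'=cx'-\sum_jx'_jL(a^{(j)})\le GP(Ax'). \tag{16}
$$

This proves the inequality $(\ge)$ in (15).

For the converse, choose $x$ attaining the minimum in (15), with $cx$ least among all such vectors. Consider the convex sets

$$
D_j=\{\lambda\in\mathbb R^m\mid\lambda A\le c,\ \lambda a^{(j)}=L(a^{(j)})\},\qquad x_j>0.
$$

We claim that they have a common point. If not, Helly's theorem gives a subset $I$ of the support of $x$, with $|I|\le m+1$, whose sets $D_j$ have none. An optimal dual vector for $a(I)$ then lies outside some $D_j$ with $j\in I$. Hence

$$
L(a(I))<\sum_{j\in I}L(a^{(j)}).
$$

Let $x'$ be optimal for the r.h.s. $a(I)$. By (16) and (ii),

$$
\gamma x'\le\sum_{j\in I}\gamma_j,\qquad cx'=GP(a(I))+L(a(I))<\sum_{j\in I}c_j.
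$$

The vector $x-\mathbf 1_I+x'$ contradicts the choice of $x$, and the claim follows.

For a common point $\lambda$ (any dual feasible vector if $x=0$), we obtain $L(b)\ge\lambda b=\sum_jx_jL(a^{(j)})$. Therefore $GP(b)\le cx-L(b)\le\gamma x$.

Q.E.D.

The sets $I$ in this proof play the part of the minimal non-faces of a regular triangulation in the theory of toric ideals [16, Chapter 8]. The bound $m+1$ cannot be reduced.

*Example:* Take as columns the $m$ unit vectors, with cost zero, and $(-2,\dots,-2)$, with cost one. Then $\gamma=0$. A set $I$ omitting the last column has $G(a(I))=L(a(I))=0$. If $I$ contains the last column but omits another, some coordinate of $a(I)$ is $-2$, and $G(a(I))=L(a(I))=1$. Thus (ii) holds for all sets of at most $m$ columns. The sum of all $m+1$ columns is $(-1,\dots,-1)$, where $G=1$ and $L=1/2$.

For fixed $m$, Theorem 2.1 decides (14) with polynomially many evaluations of $G$. Our last result shows that, unless the polynomial hierarchy collapses, the restriction on $m$ cannot be dropped here or in Theorem 1.2.

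**Theorem 2.2:** For pure integer programs with $m$ part of the input, each of the following properties is $\Pi_2^p$-complete:

(i) $GP$ is subadditive on $S$;

(ii) $\delta=0$.

This remains true when $A$ has entries in $\{-1,0,1,2\}$ and $c$ is a zero-one vector. In particular, estimating $\delta$ within any finite factor is then $\Pi_2^p$-hard.

*Proof:* Condition (ii) of Theorem 2.1 says that for every $I$ there is a solution with r.h.s. $a(I)$ and cost at most a bound computable in polynomial time. Optimal solutions can be taken of polynomial length, so subadditivity is in $\Pi_2^p$. Next, $\delta=0$ holds exactly when $GP$ is subadditive and vanishes on every column. The latter is an NP condition, so the property $\delta=0$ is in $\Pi_2^p$ as well.

For hardness, take a sentence (2) with $\ell\ge2$. Introduce variables $x_{i\beta}$ of cost one, for $i\in[\ell]$ and $\beta\in\{0,1\}$. The variables of cost zero are $t,p,p'$, a variable $\xi_{i\beta}$ for each literal "$u_i=\beta$", a variable $\zeta_{k\beta}$ for each literal "$w_k=\beta$", and a variable $v_C$ for each clause $C$. Let $\Sigma_C$ be the sum of the variables belonging to the literals of $C$. The equations are

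$$
\begin{aligned}
x_{i0}+x_{i1}+t&=b_i,\\
x_{i\beta}+\xi_{i\beta}&=b_{i\beta},\\
\zeta_{k0}+\zeta_{k1}-t&=b'_k,\\
2p+p'-t&=b'',\\
\Sigma_C+2p-v_C-t&=b_C.
\end{aligned} \tag{17}
$$

Every non-negative real solution has cost $\sum_ib_i-\ell t$, with $t\le\min_ib_i$. Hence

$$
L(b)\ge\sum_{i=1}^{\ell}b_i-\ell\min_{i\in[\ell]}b_i. \tag{18}
$$

Since $\ell\ge2$, this gives $L=1$ on each column of cost one. Thus $\gamma=0$, and by Theorem 2.1 properties (i) and (ii) coincide for this program.

Suppose (2) is true, and consider an integer optimum for any $b\in S$. Assume that $x_{i0}+x_{i1}\ge1$ for every $i$. Choose $u$ with all $x_{iu_i}\ge1$, and a witness $w$ for $u$. Decrease each $x_{iu_i}$ by one. Increase $t$, $p'$, each $\xi_{iu_i}$ and each $\zeta_{kw_k}$ by one. Increase $v_C$ by one less than the number of true literals of $C$. This preserves (17) and lowers the cost, a contradiction. Therefore $x_{i0}=x_{i1}=0$ for some $i$, and $t=\min_ib_i$. The cost equals the bound in (18), so $GP(b)=0$.

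Suppose instead that $u^*$ is not good, and let $b$ be the sum of the columns of the variables $x_{iu^*_i}$. A real solution of cost zero is given by $t=1$, $p=1/2$, $\xi_{iu^*_i}=1$, $\zeta_{k0}=1$ and $v_C=\Sigma_C$, with all other variables zero.

An integer solution of cost zero would have $t=1$ and hence $p=0$. Its $\xi$ would represent $u^*$, and its $\zeta$ would represent an assignment $w$ with $\Sigma_C\ge1$ for every clause. No such $w$ exists, so $GP(b)>0$.

Q.E.D.
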